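# Sharp Partial Regularity of any Closed Set Invariant under a Hörmander Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known characterizations of stochastic invariance apply to nonsmooth sets. We ask how irregular a closed invariant set can be when the equation has smooth coefficients and satisfies Hörmander's condition.

Let the associated control system run for a total time $\rho$, forwards or backwards, with a noise of total length $\delta$, where $\rho$ and $\delta$ are small and bounded by powers of each other. The points from which both the set and its complement can be reached fill locally a volume $O(\rho)$. We prove that those at which the set does not look like a half-space transverse to the drift fill only a volume $O(\rho\,\delta^{3-\varepsilon})$, for every $\varepsilon>0$ and uniformly in the set. The exponent $3$ is optimal.

This bounds the Hausdorff dimension of the singular part of the boundary. In particular, in a Carnot group of any step and of homogeneous dimension $Q$, a set with constant normal blows up to a half-space at every boundary point outside a set of dimension at most $Q-4$. This bound is attained in the Engel group.

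**Keywords:** stochastic invariance, tychastic invariance, Hörmander's condition, partial regularity, sets with constant normal.

Consider on $\mathbf R^m$ the stochastic differential equation
$$d\xi=\gamma(\xi)\,dt+\sum_{i=1}^n\sigma^i(\xi)\,dW_i(t)\tag{1}$$
with $C^\infty$ coefficients and $n\ge1$. We denote its Stratonovich drift and its diffusion fields by
$$X_0:=\gamma-\frac12\sum_{i=1}^nD\sigma^i\,\sigma^i,\qquad X_i:=\sigma^i .$$
We assume throughout *Hörmander's condition*: $X_0,\dots,X_n$ and their iterated brackets span $\mathbf R^m$ at every point.

By the Support Theorem of [18, Stroock & Varadhan], a closed set $K$ is invariant under (1) exactly when it is invariant under the control, or tychastic, system $x'=X_0(x)+\sum_iv_iX_i(x)$. Starting from [10, Doss], this was expressed in [5, Aubin & Doss] for nonsmooth sets having a contingent curvature: every normal $p$ to $K$ at $x$ must satisfy $\langle p,\sigma^i(x)\rangle=0$ and
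$$\langle p,X_0(x)\rangle=\langle p,\gamma(x)\rangle+\frac12\sum_{i=1}^n\mathrm{Curv}_K(x,p)(\sigma^i(x),\sigma^i(x))\le0 .\tag{2}$$
Criteria of this kind now cover all closed sets and much rougher coefficients ([9, Da Prato & Frankowska], [1, Abi Jaber, Bouchard & Illand], [2, Abi Jaber & Tappe]). They test a given set, but they do not describe the sets that pass the test. Among these are invariance kernels, supports of stationary measures and closures of reachable sets, whose shape is not known in advance.

Suppose that $K=\{\varphi\le0\}$ is smooth and that (2) is *strict* at $x\in\partial K$. Follow the fields $\pm X_0$ for a total time $\rho$ and the fields $\pm X_1,\dots,\pm X_n$ for a total time $\delta$, in any order. Since $X_i\varphi=O(|\varphi|)$ for $i\ge1$, the final value of $\varphi$ is $\tau\,X_0\varphi(x)+o(\rho)$ as $\rho,\delta\to0$, where $\tau$ is the signed time spent along $X_0$. Thus the sign of $\tau$ decides whether we end in $K$, up to an error $o(\rho)$. In this sense $K$ looks like the half-space $\{\tau\ge0\}$.

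We shall prove that every closed invariant set behaves in this way, except on a part of its boundary layer of relative volume $O(\delta^{3-\varepsilon})$ (Theorem 3.1). Taking $\rho=\delta^\beta$, we obtain
$$\dim\partial K\le Q-\beta,\qquad\dim\{\text{singular points}\}\le Q-\beta-3$$
for the control distance in which the drift has weight $\beta\ge1$, whenever its balls of radius $r$ have volume at least $cr^Q$ (Theorem 4.1). The scaling of the diffusion is $\beta=2$, and the sub-Riemannian scaling is $\beta=1$. The smooth case suggests why the exponent is $3$: the left-hand side of (2) has a sign, so it vanishes to second order, and $\int_0^\delta y^2dy$ is of order $\delta^3$.

When $X_0,\dots,X_n$ form a horizontal basis of a Carnot group, invariant sets are the *sets with constant normal* of geometric measure theory. They are half-spaces in step two, but not in the Engel group ([11, Franchi, Serapioni & Serra Cassano]). They may have locally infinite Euclidean perimeter and several blow-ups at one point ([7, Bellettini & Le Donne]). The latter paper asks how large the set of such points can be, and shows that it is negligible for the perimeter measure in step at most four. For sets of finite perimeter in any step, [4, Ambrosio, Kleiner & Le Donne] found one half-space blow-up at almost every point, and the recent preprint [19] obtains the almost everywhere blow-up theorem and rectifiability. For vector fields with tangent groups of step two, see [3, Ambrosio, Ghezzi & Magnani]. These statements leave room for an exceptional set of dimension $Q-1$. For sets with constant normal we lower this to the optimal value $Q-4$, and we give a rate of convergence (Corollary 4.2). To our knowledge the bound is new already in step three.

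The proof uses several earlier ideas.

- From [4] we take the remark that brackets of the monotone direction with invariant directions give measures, and the plan of gaining invariant directions by successive blow-ups.
- The use of the interior of the reachable semigroup comes from [7].
- Stretching the directions unequally is inspired by [15, Naor & Young].
- The iteration by approximation is in the spirit of [8, Caffarelli & Peral], and the passage to a free nilpotent group in that of [16, Rothschild & Stein].

The new point is that each gain of invariant directions fails only on a set of relative size $\delta^3$, and that this exponent survives the iteration with an arbitrarily small loss.

**Outline** — Bent and regular points are defined in the first section. The second section counts the bent points of a set invariant under a free nilpotent system. The third section transfers this count to equation (1) and contains the main theorem. The fourth section derives the dimension of the singular set and shows on an example that the exponents are optimal. □

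## 1 Bent Points and Regular Points

### 1.1 Words

A *word* is a finite sequence $w=(i_1,t_1)\cdots(i_l,t_l)$ of letters, with $i_k\in\{0,\dots,n\}$ and $t_k\in\mathbf R$. It acts through the flows of the vector fields:
$$x\cdot w:=e^{t_lX_{i_l}}\circ\cdots\circ e^{t_1X_{i_1}}(x).$$
Words are concatenated and inverted in the obvious way. We set
$$\tau(w):=\sum_{i_k=0}t_k,\qquad|w|_0:=\sum_{i_k=0}|t_k|,\qquad|w|_1:=\sum_{i_k\ne0}|t_k|,\qquad|w|:=|w|_0+|w|_1,$$
and $\mathcal W(\rho,\delta):=\{w\mid|w|_0\le\rho,\ |w|_1\le\delta\}$. A word is *forward* if $t_k\ge0$ whenever $i_k=0$.

A closed set $K$ is *invariant* under (1) if every solution starting in $K$ remains almost surely in $K$ up to its explosion time. We use this notion only through the following known result ([10], [5], [9]).

**Theorem 1.1** *A closed set $K$ is invariant under (1) if and only if $x\cdot u\in K$ for every $x\in K$ and every forward word $u$ for which $x\cdot u$ is defined.*

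The references assume global bounds on the coefficients. One reduces to that case by multiplying the generator by the square of a cutoff function. This is a time change, and it does not alter the normal conditions where the cutoff is positive.

We shall also use the quantitative form of Chow's Theorem ([14, Nagel, Stein & Wainger]). If the brackets of length at most $s_0$ span $\mathbf R^m$ on a compact set, then for $x$ in this set and $y$ close to $x$,
$$y=x\cdot v\quad\text{for a word }v\text{ with }|v|\le C|x-y|^{1/s_0}.\tag{3}$$

### 1.2 Bending and Flatness

**Definition 1.2** *The boundary layer $\mathrm{Lay}_K(\rho,\delta)$ is the set of $x\in\mathbf R^m$ for which there are $w,w'\in\mathcal W(\rho,\delta)$ with*
$$x\cdot w\in K,\qquad x\cdot w'\notin K .$$
*The set $\mathrm{Bent}_K(\rho,\delta,\eta)$ consists of those $x$ for which one can also require $\tau(w')-\tau(w)\ge\eta\rho$.*

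For fixed sequences of indices, these conditions on $x$ and on the durations define a locally closed set. Hence both sets are $\sigma$-compact, and so measurable.

Fix $\beta\ge1$ and consider the distance
$$d_\beta(x,y):=\inf\{\max(|w|_0^{1/\beta},|w|_1)\mid x\cdot w=y\}.$$

**Definition 1.3** *A point $x\in\partial K$ is $\eta$-flat at radius $r$ if, for all $w\in\mathcal W(r^\beta,r)$,*
$$\tau(w)\ge\eta r^\beta\ \Rightarrow\ x\cdot w\in K,\qquad\tau(w)\le-\eta r^\beta\ \Rightarrow\ x\cdot w\notin K .$$
*It is regular if, for every $\eta>0$, it is $\eta$-flat at all small radii, and singular otherwise. For $\alpha>0$, it is $\alpha$-regular if it is $r^\alpha$-flat at every small radius $r$.*

**Lemma 1.4** *Let $0<\eta\le1$. A point $x\in\partial K$ outside $\mathrm{Bent}_K(r^\beta,r,\eta/2)$ is $\eta$-flat at radius $r$.*

**Proof** — For the first implication, compare $w$ with the empty word, which ends in $K$. For the second, compare $w$ with a word of length at most $\min(r,\eta r^\beta/2)$ ending outside $K$. Such a word exists by (3). □

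## 2 Invariance under Free Nilpotent Systems

### 2.1 The Free Nilpotent Group

Let $G$ be the simply connected group whose Lie algebra is free nilpotent of step $s\ge2$, with generators $Z_0,\dots,Z_n$. Elements of the algebra are regarded as left-invariant vector fields. Their flows are right translations and preserve the Haar measure. The *class* of a word is
$$[w]:=\exp(t_1Z_{i_1})\cdots\exp(t_lZ_{i_l}),$$
and $\|g\|:=\inf\{|w|\mid[w]=g\}$ is a continuous and proper homogeneous norm.

Since $G$ is free, there is an automorphism $A_{\rho,\delta}$ that multiplies $Z_0$ by $\rho$ and the other generators by $\delta$. It acts on words by rescaling durations. We write
$$\Delta_r:=A_{r,r},\qquad D_\lambda:=A_{1,\lambda}.$$

The signed time $\tau$ defines a homomorphism from $G$ to $\mathbf R$. Let $N$ be its kernel, and write $(a,t):=a\exp(tZ_0)$ for $a\in N$. In these coordinates $Z_0=\partial_t$ and the Haar measure is $da\,dt$. The elements
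$$Y_{i,k}:=(\mathrm{ad}\,Z_0)^kZ_i,\qquad1\le i\le n,\quad0\le k\le s-1,$$
generate the Lie algebra of $N$, because the subalgebra they generate is stable under $\mathrm{ad}\,Z_0$. Moreover $D_\lambda$ multiplies them by $\lambda$. Thus $N$ is a Carnot group with dilations $D_\lambda$ and first layer $\mathfrak n_1:=\mathrm{span}\{Y_{i,k}\}$.

Let $U(a,r)$ be the open balls of a Carnot–Carathéodory distance on $N$, and $U_r$ those centered at the identity. Their volume is $|U_1|r^P$ for some $P$. For $Y\in\mathfrak n_1$ we have
$$(a,t)\exp(yY)=\big(a\exp(y\,e^{t\,\mathrm{ad}Z_0}Y),\,t\big),\qquad e^{t\,\mathrm{ad}Z_0}\mathfrak n_1=\mathfrak n_1 .\tag{4}$$

Let $S$ be the semigroup of classes of forward words. By [13, Krener], the classes of forward words of length at most $1$ contain a nonempty open set. We fix a nonempty open set $\mathcal O$ with compact closure inside it, and a forward word $u_*$ with
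$$|u_*|\le1,\qquad g_*:=[u_*]\in\mathcal O .$$
Since $S\,\Delta_r\mathcal O\subset S$, the interior of $S$ is dense in $S$.

The points of a compact subset of $\mathrm{Int}\,S$ are classes of forward words of bounded length. Indeed, if $h\in\mathrm{Int}\,S$, then $h(\Delta_rg_*)^{-1}\in S$ for some $r>0$, and $h(\Delta_rg_*)^{-1}\Delta_r\mathcal O$ is a neighborhood of $h$ on which such a bound holds.

### 2.2 The Counting Function

Let $E\subset G$, $\eta>0$ and $0<\lambda\le1$. We denote by $J_\lambda(E,\eta)$ the set of $a\in\overline U_1$ for which there are two *witnesses*
$$(a',t')\in E,\quad(a'',t'')\notin E,\qquad a',a''\in\overline U(a,\lambda),\quad t',t''\in[-\tfrac12,\tfrac12],\quad t''-t'\ge\eta .$$
This set increases with $\lambda$. It depends only on the trace of $E$ on
$$\Omega:=U_4\times(-1,1).$$
Let $\mathcal N_\lambda(E,\eta)$ be the largest cardinality of a $\lambda$-separated subset of $J_\lambda(E,\eta)$. We always have $\mathcal N_\lambda\le3^P\lambda^{-P}$.

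Set $E^{a,\lambda}:=D_{1/\lambda}(a^{-1}E)$. This zoom does not change the coordinate $t$. If $(a_l)$ is a family realizing $\mathcal N_\lambda(E,\eta)$, the balls $U(a_l,\lambda)$ cover $J_\lambda(E,\eta)$. Therefore
$$\forall\,\theta\in(0,1],\qquad\mathcal N_{\theta\lambda}(E,\eta)\le\sum_l\mathcal N_\theta(E^{a_l,\lambda},\eta).\tag{5}$$

For $0\le k\le s-1$, let $\mathcal I_k$ be the family of relatively closed sets $E\subset\Omega$ with the following property: an integral curve of $Z_0$, or of $\pm Y_{i,l}$ with $l\le k$, that starts in $E$ remains in $E$ as long as it remains in $\Omega$.

Recall that a bounded function $f$ satisfies $Zf\ge0$ in the sense of distributions exactly when it is essentially nondecreasing along the local flow of $Z$. Thus for $E\in\mathcal I_k$,
$$Y_{i,l}\mathbf 1_E=0\quad(l\le k),\qquad Z_0\mathbf 1_E\ge0,\qquad(Z_0\mathbf 1_E)(V\times(-1,1))\le|V|\tag{6}$$
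for every open $V\subset U_4$. If $a\in\overline U_1$ and $\lambda\le1/4$, the trace of $E^{a,\lambda}$ on $\Omega$ is again in $\mathcal I_k$.

For $E\in\mathcal I_k$ and $k\le s-2$, we measure the failure of the next invariance by the total variation
$$e_k(E):=\sum_{i=1}^n|Y_{i,k+1}\mathbf 1_E|(\Omega)\in[0,+\infty].$$

### 2.3 Limits of Invariant Sets

Limits of sets are taken in the sense of Painlevé and Kuratowski. Every sequence of sets has a convergent subsequence, with a closed and possibly empty limit ([6, Aubin & Frankowska]).

We call a sequence $(E_j)$ *thick* if, for every compact $\Gamma\subset\Omega$ and every sufficiently small $r>0$,
$$(E_j\cap\Gamma)\,\Delta_r\mathcal O\subset E_j\quad\text{for all large }j .$$
Every sequence in $\mathcal I_k$ is thick.

**Lemma 2.1** *Let $(E_j)$ be a thick sequence converging in $\Omega$ to $E$.*

1. *For $0<\theta\le1/2$, we have $\limsup_j\mathcal N_\theta(E_j,\eta)\le5^P\mathcal N_{2\theta}(E,\eta/2)$.*
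2. *If $E_j\in\mathcal I_k$ and $e_k(E_j)\to0$, then $E\in\mathcal I_{k+1}$.*

**Proof** — Let $\Gamma\subset\Omega$ be compact and let $r$ be small, depending on $\Gamma$. Any $g\in E\cap\Gamma$ is a limit of points $g_j\in E_j$, and $g_j\Delta_r\mathcal O\subset E_j$ for large $j$. Hence
$$\text{a fixed neighborhood of }g\,\Delta_rg_*\text{ lies in }E_j\text{ for all large }j.\tag{7}$$
In particular, if $g''\in\Omega$ is a limit of points $g_j''\notin E_j$, then $g''(\Delta_rg_*)^{-1}\notin E$ for all small $r$.

To prove the first statement, extract a subsequence along which $\mathcal N_\theta(E_j,\eta)$ equals its upper limit, and along which the separated points and their witnesses converge. The limit points are $\theta$-separated. For each of them, the first witness converges to a point of $E$. We multiply the limit of the second witness on the right by $(\Delta_rg_*)^{-1}$. This gives a point outside $E$, arbitrarily close to that limit, whose coordinate $t$ is not larger. So all the limit points belong to $J_{2\theta}(E,\eta/2)$. This set is covered by $\mathcal N_{2\theta}(E,\eta/2)$ balls of radius $2\theta$, each containing at most $5^P$ of them.

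For the second statement, let $f\ge0$ be a weak-$*$ cluster point of $\mathbf 1_{E_j}$ in $L^\infty(\Omega)$. It vanishes outside $E$. By (7), it equals $1$ on open sets accumulating at every point of $E$. Thus $E$ is the support of $f$. Since $Z_0f\ge0$ and $Y_{i,l}f=0$ for $l\le k+1$, this support belongs to $\mathcal I_{k+1}$. □

### 2.4 The Derivative of the Drift Condition along the Noise

The measure $Z_0\mathbf 1_E$ is the nonsmooth counterpart of the slack in inequality (2). Its positivity controls its derivatives along the invariant directions.

**Lemma 2.2** *There is a constant $C$ with the following property. For $k\le s-2$, $E\in\mathcal I_k$ and $\Lambda>0$, the distributions $Y_{i,k+1}\mathbf 1_E$ are measures on $U_2\times(-1,1)$, and on this set*
$$\sum_{i=1}^n|Y_{i,k+1}\mathbf 1_E|\le\Lambda\,Z_0\mathbf 1_E+\omega,$$
*where $\omega$ is a nonnegative measure of mass at most $C\Lambda^{-2}$.*

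**Proof** — We first show that a polynomial $p$ of degree less than $s$, nonnegative on $[-2\ell,2\ell]$, satisfies
$$\int_{-\ell}^{\ell}(|p'|-\Lambda p)^+dy\le\frac{C(s,\ell)}{\Lambda^2}\int_{-2\ell}^{2\ell}p\,dy .\tag{8}$$
Assume that the last integral is $1$. By equivalence of norms, $|p''|\le H$ and $|p'|\le H\ell$ on $[-2\ell,2\ell]$, for some $H=H(s,\ell)$. For $|y|\le\ell$, Taylor's formula between $y$ and $y-p'(y)/H$ gives the inequality $p'(y)^2\le2Hp(y)$ of [12, Glaeser].

At a point where $|p'|>\Lambda p$, it follows that $p>0$ and $|p'|\le2H/\Lambda$. Such a point lies within $s/\Lambda$ of a complex root $y_l$ of $p$, because $p'/p=\sum_l(y-y_l)^{-1}$. These points form a set of length at most $2s^2/\Lambda$, and (8) follows.

Now let $Y:=Y_{i,k}$ and $I:=(-T,T)$ with $T<1$. Put
$$f(g):=\int\phi(h)\mathbf 1_E(hg)\,dh,$$
where $\phi$ is a smooth probability density supported close to the identity. Left translations commute with our vector fields. So on $U_{7/2}\times I$ the function $f$ is smooth, takes values in $[0,1]$, and satisfies $Yf=0$ and $Z_0f\ge0$.

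From $Yf=0$ we get $Y^lZ_0f=((\mathrm{ad}\,Y)^lZ_0)f$. This equals $-Y_{i,k+1}f$ for $l=1$ and vanishes for $l=s$.

By (4), we can choose $\ell$ so that right multiplication by $\exp(yY)$ moves the $N$-coordinate by less than $1/2$ when $|y|\le2\ell$ and $|t|<1$. For $g\in U_3\times I$, inequality (8) then applies to $p(y):=Z_0f(g\exp(yY))$. Integrate it in $g$ and use the right invariance of the Haar measure:
$$\int_{U_2\times I}\big(|Y_{i,k+1}f|-\Lambda Z_0f\big)^+\le\frac C{\Lambda^2}\int_{U_{7/2}\times I}\partial_tf\le\frac{C|U_4|}{\Lambda^2}.$$
Replace $\Lambda$ by $\Lambda/n$ and sum over $i$. Finally let $T\to1$, let $\phi$ tend to the Dirac mass, and take for $\omega$ a weak-$*$ cluster point of the sums of these positive parts. □

### 2.5 The Counting Theorem

**Theorem 2.3** *For every $\eta>0$ and $q<3$ there is a constant $C$ such that*
$$\forall\,E\in\mathcal I_0,\ \forall\,\lambda\in(0,1],\qquad\mathcal N_\lambda(E,\eta)\le C\lambda^{q-P}.$$

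**Proof** — We prove the same statement for $\mathcal I_k$, for all $\eta$ and $q$, by descending induction on $k$.

Let $E\in\mathcal I_{s-1}$. By (4) and Chow's Theorem in the connected open set $U_4$, each section $\{a\mid(a,t)\in E\}$ is empty or equal to $U_4$. The sections increase with $t$, so $J_\lambda(E,\eta)$ is empty.

Assume the statement for $\mathcal I_{k+1}$. Fix $q<q'<3$, and let $C'$ be the constant for $\mathcal I_{k+1}$, $\eta/2$ and $q'$. Choose $\theta\le1/4$ with
$$5^PC'(2\theta)^{q'-P}<\theta^{q-P}.\tag{9}$$
There is then $\varepsilon_0>0$ such that
$$E\in\mathcal I_k,\quad e_k(E)\le\varepsilon_0\quad\Longrightarrow\quad\mathcal N_\theta(E,\eta)\le\theta^{q-P}.\tag{10}$$
Otherwise a convergent sequence of counterexamples with $e_k\to0$ would contradict Lemma 2.1 and (9).

Let $E\in\mathcal I_k$ and $\lambda\le1/4$, and let $(a_l)$ realize $\mathcal N_\lambda(E,\eta)$. Apply Lemma 2.2 with $\Lambda:=\varepsilon_0/(2\lambda|U_4|)$, so that $\omega$ has mass at most $C\lambda^2$. Put $V_l:=U(a_l,4\lambda)\times(-1,1)$. Scaling and (6) give
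$$e_k(E^{a_l,\lambda})=\lambda^{1-P}\sum_i|Y_{i,k+1}\mathbf 1_E|(V_l)\le\frac{\varepsilon_0}2+\lambda^{1-P}\omega(V_l).$$
A point belongs to at most $9^P$ of the sets $V_l$. Hence $e_k(E^{a_l,\lambda})>\varepsilon_0$ for at most $C\lambda^{3-P}$ indices $l$. In (5) we use the trivial bound $3^P\theta^{-P}$ for these indices and (10) for the others:
$$\mathcal N_{\theta\lambda}(E,\eta)\le\theta^{q-P}\mathcal N_\lambda(E,\eta)+C\lambda^{3-P}.$$

The numbers $b_j:=\theta^{j(P-q)}\mathcal N_{\theta^j}(E,\eta)$ thus satisfy $b_{j+1}\le b_j+C\theta^{j(3-q)}$ for $j\ge1$. They are bounded independently of $E$. For $\theta^{j+1}<\lambda\le\theta^j$, inequality (5) gives $\mathcal N_\lambda\le3^P\theta^{-P}\mathcal N_{\theta^j}$, which completes the induction. □

## 3 Invariance under Hörmander Diffusions

**Theorem 3.1** *Assume that (1) has $C^\infty$ coefficients and satisfies Hörmander's condition. Let $\mathcal C\subset\mathbf R^m$ be compact and $L\ge1$. There is $M>0$, and for every $\varepsilon>0$ there are $C,\delta_0>0$, such that for every closed set $K$ invariant under (1) and all*
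$$0<\delta\le\delta_0,\qquad\delta^L\le\rho\le\delta^{1/L},\qquad0<\eta\le1,$$
*we have*
$$\begin{cases}i)&|\mathcal C\cap\mathrm{Lay}_K(\rho,\delta)|\le C\rho,\\[2pt] ii)&|\mathcal C\cap\mathrm{Bent}_K(\rho,\delta,\eta)|\le C\,\eta^{-M}\rho\,\delta^{3-\varepsilon}.\end{cases}$$

We multiply the fields $X_i$ by a nonnegative cutoff function equal to $1$ within distance $3$ of $\mathcal C$. They now have compact support. The set $K$ is still stable under forward words, and the two sets to be estimated are unchanged for small $\delta$. We fix $s_0$ so that (3) holds within distance $2$ of $\mathcal C$. No constant below depends on $K$.

### 3.1 Approximation by the Free Group

Let $G$ have step $s\ge\max(s_0,2)$, and set $\kappa:=(s+1)/s_0>1$. For $g\in G$, the element $\log g$ is a Lie polynomial of degree at most $s$ in the $Z_i$. Substituting $X_i$ for $Z_i$ yields a vector field on $\mathbf R^m$. We denote its time-one flow by $z\mapsto\Phi_z(g)$.

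**Lemma 3.2** *Let $z$ be within distance $3/2$ of $\mathcal C$, let $\ell$ be small, and assume $\|g\|,|w|,|w'|\le\ell$. Each of the following identities holds for some word $v$ with $|v|\le C\ell^\kappa$:*

1. $z\cdot w=z\cdot w'v$, *provided that* $[w]=[w']$;
2. $\Phi_z(g[w])=\Phi_z(g)\cdot wv$.

**Proof** — The Campbell–Hausdorff formula with remainder (see [17, Strichartz]) gives
$$|z\cdot w-\Phi_z([w])|\le C|w|^{s+1},$$
with $C$ independent of the number of letters. Indeed, the expansions of the two points in iterated integrals of $w$ agree up to degree $s$.

The maps $x\mapsto x\cdot w$ are uniformly Lipschitz for $|w|\le1$. Representing $g$ by a word of length at most $2\ell$, we see that in each identity the two points, taken without $v$, are at distance $O(\ell^{s+1})$. We conclude by (3). □

The next lemma shows that a small push into the interior of $S$ absorbs these errors.

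**Lemma 3.3** *There are $c,r_0>0$ such that $y\cdot(\Delta_ru_*)v\in K$ whenever $y\in K$ is within distance $1$ of $\mathcal C$, $0<r\le r_0$ and $|v|\le cr$.*

**Proof** — Choose $c\le1/2$ so that $g_*h(\Delta_cg_*)^{-1}\in\mathcal O$ whenever $\|h\|\le c$. Then
$$[(\Delta_ru_*)v]=[u\,(\Delta_{cr}u_*)]$$
for a forward word $u$ with $|u|\le r$. By Lemma 3.2,
$$y\cdot(\Delta_ru_*)v=y_1\cdot(\Delta_{cr}u_*)v_1,\qquad y_1:=y\cdot u\in K,\qquad|v_1|\le Cr^\kappa\le c^2r,$$
if $r_0$ is small. This is the initial situation with $cr$ in place of $r$. We iterate, and the points $y_j\in K$ remain within $O(r_0)$ of $y$. They converge to $y\cdot(\Delta_ru_*)v$, which therefore belongs to the closed set $K$. □

### 3.2 Proof of Theorem 3.1

In Steps 1 to 5 the number $\eta$ is fixed, and the constants may depend on it. Step 6 makes this dependence polynomial.

We may assume $\varepsilon<1/L$. Choose $s$ so large that $\kappa\varepsilon>L+1$, and set
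$$R:=\delta^\varepsilon,\qquad r:=\delta^{L+1},\qquad g_r:=\Delta_rg_*,\qquad A:=A_{4\rho,R}.$$
Then $\rho\le R$, and as $\delta\to0$,
$$R^\kappa=o(r),\qquad r=o(\min(\rho,\delta)).$$

The point $z$ will range within distance $1/2$ of $\mathcal C$. For $\|g\|,|w|=O(R)$ and small $\delta$, we have
$$\begin{cases}a)&\Phi_z(g)\cdot w\in K\ \Longrightarrow\ \Phi_z(g[w]g_r)\in K,\\ b)&\Phi_z(g[w]g_r^{-1})\in K\ \Longrightarrow\ \Phi_z(g)\cdot w\in K.\end{cases}\tag{11}$$
Indeed, by Lemma 3.2 the second point of each implication is obtained from the first by a word $(\Delta_ru_*)v$ with $|v|=O(R^\kappa)$, so Lemma 3.3 applies.

We pull $K$ back to the group by setting
$$E_z:=\{g\in G\mid\Phi_z(Ag)\in K\}.$$

**Step 1: the zooms of $E_z$ are almost invariant.** Let $\Gamma\subset G$ and $\Sigma\subset\mathrm{Int}\,S$ be compact. We claim that for small $\delta$,
$$\forall\,a\in\overline U_1,\ \forall\,\lambda\in[\delta/R,1],\qquad(E_z^{a,\lambda}\cap\Gamma)\,\Sigma\subset E_z^{a,\lambda}.\tag{12}$$
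Put $A':=AD_\lambda=A_{4\rho,\lambda R}$. A point $g$ belongs to $E_z^{a,\lambda}$ exactly when $\Phi_z((Aa)(A'g))\in K$.

We have $\|A'^{-1}g_r\|\le r/\min(\rho,\delta)\to0$. So for $h\in\Sigma$, the point $h(A'^{-1}g_r)^{-1}$ stays in a compact subset of $\mathrm{Int}\,S$. It is the class of a forward word $u$ of bounded length, and $[A'u]g_r=A'h$. Since $K$ is stable under $A'u$, implication (11a) proves (12).

**Step 2: counting.** Let $q:=3-\varepsilon$. We claim that for small $\delta$,
$$\forall\,\lambda\in[\delta/R,1],\qquad|J_\lambda(E_z,\eta/8)|\le C\lambda^q.\tag{13}$$
Take $q<q'<3$, let $C'$ be the constant of Theorem 2.3 for $\eta/16$ and $q'$, and choose $\theta$ as in (9). For small $\delta$, all the sets appearing in (12) satisfy
$$\mathcal N_\theta(E_z^{a,\lambda},\eta/8)\le\theta^{q-P}.$$

If not, take a convergent sequence of counterexamples with $\delta\to0$, in which $K,\rho,z,a,\lambda$ may all vary. By (12) this sequence is thick, and its limit $E$ satisfies $E\,(\mathrm{Int}\,S)\subset E$. As $E$ is closed, $ES\subset E$, and so $E\cap\Omega\in\mathcal I_0$. Lemma 2.1, Theorem 2.3 and (9) give a contradiction.

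Iterating (5), we obtain $\mathcal N_\lambda(E_z,\eta/8)\le C\lambda^{q-P}$ for $\delta/R\le\lambda\le1$. This implies (13).

**Step 3: bent points are counted.** Let $a\in U_1$ and suppose that $\Phi_z(Aa)\in\mathrm{Lay}_K(\rho,\delta)$, with words $w,w'$ as in Definition 1.2. By (11),
$$a\,A^{-1}([w]g_r)\in E_z,\qquad a\,A^{-1}([w']g_r^{-1})\notin E_z .$$
Now $A^{-1}=D_{\delta/R}A_{4\rho,\delta}^{-1}$, and $A_{4\rho,\delta}^{-1}$ maps both $[w]g_r$ and $[w']g_r^{-1}$ to elements of norm at most $2$. So the $N$-coordinates of our two points lie in $\overline U(a,B\delta/R)$, for a constant $B\ge1$. Their $t$-coordinates are $\tau(w)/(4\rho)+o(1)$ and $\tau(w')/(4\rho)+o(1)$.

It follows that $z$ belongs to
$$\mathcal L:=\{z\mid\Gamma_0\text{ meets both }E_z\text{ and its complement}\},\qquad\Gamma_0:=\overline U_2\times[-\tfrac12,\tfrac12].$$
If moreover $\Phi_z(Aa)\in\mathrm{Bent}_K(\rho,\delta,\eta)$, the same two points show that $a\in J_{B\delta/R}(E_z,\eta/8)$.

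**Step 4: $\mathcal L$ has outer measure $O(\rho)$.** Put $\bar u:=\Delta_Tu_*$ and $\bar g:=[\bar u]$. Since $g_*\in\mathrm{Int}\,S$, we can fix $T$ so large that $\Gamma_0^{-1}\bar g$ and $\bar g\,\Gamma_0$ lie in $\mathrm{Int}\,S$. Let $z\in\mathcal L$. We apply (12) to $E_z$ itself, recalling that $A^{-1}g_r$ tends to the identity.

- Since $E_z$ meets $\Gamma_0$, it contains $\bar g(A^{-1}g_r)^{-1}$. By (11b), $z\cdot A\bar u\in K$.
- If $z\cdot(A\bar u)^{-1}$ belonged to $K$, then (11a) would give $\bar g^{-1}A^{-1}g_r\in E_z$. By (12) we would get $\Gamma_0\subset E_z$, which is false.

So the forward word $(A\bar u)(A\bar u)$, applied to $z\cdot(A\bar u)^{-1}$, leads from the complement of $K$ into $K$. The flows of $X_1,\dots,X_n$ preserve both sets, so the entrance occurs during a drift letter. Its duration is at most $t:=4T\rho$. Hence one of a fixed number of diffeomorphisms, with Jacobians between $1/2$ and $2$, maps $z$ into
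$$F:=\{y\notin K\mid e^{tX_0}y\in K\}.$$

An orbit of $X_0$ enters $K$ at most once. The sets $e^{-jtX_0}F$, for integers $0\le j\le1/t$, are therefore disjoint. They lie in the compact support of $X_0$, and their volumes are comparable to $|F|$. Thus $|F|\le Ct$, and $\mathcal L$ has outer measure at most $C\rho$.

Step 3, with $a$ equal to the identity, now proves *i)*.

**Step 5: integration.** Let $\mathcal B:=\mathcal C\cap\mathrm{Bent}_K(\rho,\delta,\eta)$. For $a\in U_1$, the diffeomorphism $z\mapsto\Phi_z(Aa)$ is within $O(R)$ of the identity in $C^1$. By Fubini's Theorem,
$$|U_1|\,|\mathcal B|\le2\int\big|\{a\in U_1\mid\Phi_z(Aa)\in\mathcal B\}\big|\,dz .$$
By Step 3 and (13), the integrand vanishes outside $\mathcal L$ and is at most $C(\delta/R)^q$. Step 4 gives
$$|\mathcal B|\le C\rho\,\delta^{(1-\varepsilon)(3-\varepsilon)}\le C\rho\,\delta^{3-4\varepsilon}.$$
Since $\varepsilon$ is arbitrary, *ii)* holds for each fixed $\eta$, for all $\mathcal C$ and $L$.

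**Step 6: dependence on $\eta$.** We now use the free group of a step $s_1$ such that $\kappa_1:=(s_1+1)/s_0>2L(L+1)$, and we set $M:=2s_1(L+3)$. If $\eta<\delta^{1/(2s_1)}$, then $\eta^{-M}\rho\delta^3\ge1$ and *ii)* is trivial. Otherwise put
$$\rho':=\eta\rho,\qquad\delta':=\eta^{1-s_1}\delta,$$
so that $\delta^{L+1}\le\rho'\le\delta^{1/L}$ and $\delta\le\delta'\le\delta^{1/2}$.

Let $x\in\mathcal C\cap\mathrm{Bent}_K(\rho,\delta,\eta)$, with words $w,w'$. Appending a backward drift letter to $w'$ keeps its endpoint outside $K$, so we can arrange that $\tau(w')=\tau(w)+\rho'$. Choose an integer $j$ with $|j|\le1/\eta$ and $|\tau(w)-j\rho'|\le\rho'$. Set $x_j:=e^{j\rho'X_0}x$, and put the letter $(0,-j\rho')$ in front of both words. We obtain two words $\tilde w\in\mathcal W(4\rho,\delta)$ with $|\tau(\tilde w)|\le2\rho'$, which lead from $x_j$ to the same endpoints.

Consider the component of $\log[\tilde w]$ of degree $i$ in $Z_0$ and of degree $l$ in the other generators.

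- If $l\ge1$, it is $O(\rho^i\delta^l)$, and hence $O(\rho'^i\delta'^l)$ because $i\le s_1-1$.
- The only component with $l=0$ is $\tau(\tilde w)Z_0=O(\rho')$.

So $A_{\rho',\delta'}^{-1}[\tilde w]$ is bounded, and $[\tilde w]$ is the class of a word in $\mathcal W(B_0\rho',B_0\delta')$, where $B_0$ depends only on $n$ and $s_1$. By Lemma 3.2, we recover the correct endpoint by appending a word of length
$$O(\delta^{\kappa_1/(2L)})=o(\min(\rho',\delta')).$$
With $B_1:=B_0+1$, we conclude that
$$x_j\in\mathrm{Bent}_K\big(B_1\rho',\,B_1\delta',\,1/(2B_1)\big).$$

We apply Step 5 with the fixed parameter $1/(2B_1)$, a compact neighborhood of $\mathcal C$, and $2L+3$ in place of $L$. Summing over the at most $3/\eta$ values of $j$ gives
$$|\mathcal C\cap\mathrm{Bent}_K(\rho,\delta,\eta)|\le C\rho\,(\eta^{1-s_1}\delta)^{3-\varepsilon}.\tag{14}$$
Since $M\ge3(s_1-1)$, this proves *ii)*. □

**Remark: Size of the Layer** — If $\mathcal C$ is a neighborhood of a point of $\partial K$, the layer also has volume at least $c_K\rho$ for small $\rho$, with $c_K>0$. Indeed, $K$ has interior points near that point by Lemma 3.3 and (3), and so does its complement. By Hörmander's condition the nonnegative measure $X_0\mathbf 1_K$ cannot vanish there. It is the limit of $\rho^{-1}(\mathbf 1_K\circ e^{\rho X_0}-\mathbf 1_K)$, and the function in parentheses is the indicator of a subset of the layer. So $\delta^{3-\varepsilon}$ does bound a relative volume. □

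## 4 The Singular Set

In this section Hausdorff dimensions refer to $d_\beta$. A set whose dimension is bounded by a negative number is understood to be empty.

**Theorem 4.1** *Under the assumptions of Theorem 3.1, let $\beta\ge1$, and let $Q$ be such that the $d_\beta$-balls of small radius $r$ centered in $\mathcal C$ have volume at least $cr^Q$. There is $M>0$ such that, for every closed invariant set $K$:*

1. *$\partial K\cap\mathcal C$ has dimension at most $Q-\beta$;*
2. *for every $\alpha>0$, the points of $\partial K\cap\mathcal C$ that are not $\alpha$-regular form a set of dimension at most $Q-\beta-3+M\alpha$;*
3. *the singular points of $\partial K\cap\mathcal C$ form a set of dimension at most $Q-\beta-3$.*

By (3), such an exponent $Q$ always exists.

**Proof** — We apply Theorem 3.1 on a compact neighborhood of $\mathcal C$, with $L:=\beta+1$. Put
$$r_j:=2^{-j},\qquad\eta_j:=2^{-\alpha-\beta-1}r_j^\alpha,\qquad F_j:=\mathcal C\cap\mathrm{Bent}_K(r_j^\beta,r_j,\eta_j).$$
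By Lemma 1.4, a point of $(\partial K\cap\mathcal C)\setminus F_j$ is $r^\alpha$-flat at every radius $r\in[r_{j+1},r_j]$. A point that is not $\alpha$-regular thus belongs to infinitely many $F_j$.

Take a maximal $2r_j$-separated subset of $F_j$. The open balls of radius $r_j$ centered at its points are disjoint. By concatenation of words, they lie in $\mathrm{Bent}_K(2r_j^\beta,2r_j,\eta_j/2)$. Hence $F_j$ is covered by at most
$$C\,r_j^{\,\beta+3-\varepsilon-M\alpha-Q}$$
balls of radius $2r_j$. Summing over large $j$ and letting $\varepsilon\to0$ proves the second statement.

The third statement follows by letting $\alpha\to0$. The first follows from the same covering argument and estimate *i)*, since a ball of radius $r_j$ centered on $\partial K$ lies in $\mathrm{Lay}_K(2r_j^\beta,2r_j)$. □

Now let $X_0,\dots,X_n$ be a basis of the first layer of a Carnot group. A measurable set $E$ has *constant normal* $X_0$ if $X_0\mathbf 1_E\ge0$ and $X_i\mathbf 1_E=0$ for $i\ge1$. By [7, Bellettini & Le Donne], its Lebesgue representative is regularly open and stable under forward words. We use this representative. Its closure $K$ is invariant, and $\partial K=\partial E$.

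**Corollary 4.2** *Let $E$ have constant normal in a Carnot group of step $s_0\ge2$ and homogeneous dimension $Q$.*

1. *At every point of $\partial E$ outside a set of Carnot–Carathéodory dimension at most $Q-4$, the blow-up of $E$ is unique and is the vertical half-space with the same normal.*
2. *Let $0<\alpha<1/(s_0-1)$. For $x\in\partial E$ outside a set of dimension at most $Q-4+3(s_0-1)\alpha$, the part of $\partial E$ in the ball of radius $r$ around $x$ lies within $O(r^{1+\alpha})$ of the vertical hyperplane through $x$, as $r\to0$.*

**Proof** — The distance $d_1$ is equivalent to the Carnot–Carathéodory distance, and its balls have volume $cr^Q$. Moreover $\tau(w)$ is the $X_0$-coordinate of $x^{-1}(x\cdot w)$. The first statement is therefore Theorem 4.1 with $\beta=1$.

For the second, note that two words with the same class in the free group of step $s_0$ have exactly the same endpoint. Step 6 thus works with $s_1=s_0$ and needs no correcting word. When $\rho=\delta$ and $\eta$ is a constant multiple of $\delta^\alpha$, both $\rho'$ and $\delta'$ are constant multiples of positive powers of $\delta$. So Step 5 applies to them, and (14) holds. The proof of Theorem 4.1 then runs with $M=3(s_0-1)$. □

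**Example: The Exponents Are Optimal** — Consider on $\mathbf R^4$ the system
$$d\xi_1=dW(t),\qquad d\xi_2=dt,\qquad d\xi_3=\xi_1\,dt,\qquad d\xi_4=\tfrac12\xi_1^2\,dt .$$
The fields $X_1=\partial_1$ and $X_0=\partial_2+x_1\partial_3+\frac12x_1^2\partial_4$ generate the Engel group, in which [11] found cones with constant normal that are not vertical half-spaces. For the distance $d_\beta$ the coordinates have weights $1,\beta,\beta+1,\beta+2$, so $Q=3\beta+4$.

The set $K:=\{x_4\ge0\}$ is invariant. Let $|x_1|\le\delta/10$ and $0\le x_4\le\rho\delta^2/100$. The word
$$w':=(0,3\rho/4)\,(1,\delta)\,(0,-\rho/4)$$
belongs to $\mathcal W(\rho,\delta)$ and has $\tau(w')=\rho/2$. The last coordinate of $x\cdot w'$ is at most
$$\rho\delta^2\Big(\frac1{100}+\frac3{800}-\frac{81}{800}\Big)<0 .$$
Comparing $w'$ with the empty word, we see that $x\in\mathrm{Bent}_K(\rho,\delta,1/2)$. These points fill a volume at least $c\rho\delta^3$ of the unit cube. So the exponent $3$ in Theorem 3.1 cannot be increased.

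The same word shows that every point of the plane $\{x_1=x_4=0\}$ is singular. Translations along this plane are isometries. By homogeneity, $d_\beta(x,y)$ is comparable on it to
$$\max\big(|x_2-y_2|^{1/\beta},\,|x_3-y_3|^{1/(\beta+1)}\big).$$
Its dimension is therefore $2\beta+1=Q-\beta-3$. The bound on the singular set in Theorem 4.1 is attained for every $\beta$, and so is the bound $Q-4$ of Corollary 4.2.

Finally, the set $\{x_2\ge1\}\cup\{x_2\ge0,\ x_4\ge0\}$ is also invariant. It has no bent point with parameter $\eta$ at any scale $\rho\ge1/\eta$. Yet it coincides with $K$ near the singular point $(0,\frac12,0,0)$. Flatness at one scale thus does not exclude singular points at smaller scales, which is why the proof counts bent points at every scale. We do not know whether the loss $\delta^{-\varepsilon}$ in Theorem 3.1 can be removed. □

## References

[1] ABI JABER E., BOUCHARD B. & ILLAND C. (2019) *Stochastic invariance of closed sets with non-Lipschitz coefficients*, Stochastic Process. Appl., 129, 1726-1748

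[2] ABI JABER E. & TAPPE S. (2026) *Stochastic invariance in infinite dimension beyond Lipschitz coefficients*, arXiv:2602.18902

[3] AMBROSIO L., GHEZZI R. & MAGNANI V. (2015) *BV functions and sets of finite perimeter in sub-Riemannian manifolds*, Ann. Inst. H. Poincaré, Analyse Non Linéaire, 32, 489-517

[4] AMBROSIO L., KLEINER B. & LE DONNE E. (2009) *Rectifiability of sets of finite perimeter in Carnot groups: existence of a tangent hyperplane*, J. Geom. Anal., 19, 509-540

[5] AUBIN J.-P. & DOSS H. (2003) *Characterization of stochastic viability of any nonsmooth set involving its generalized contingent curvature*, Stochastic Analysis and Applications

[6] AUBIN J.-P. & FRANKOWSKA H. (1990) SET-VALUED ANALYSIS, Birkhäuser

[7] BELLETTINI C. & LE DONNE E. (2021) *Sets with constant normal in Carnot groups: properties and examples*, Comment. Math. Helv., 96, 149-198; arXiv:1910.12117

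[8] CAFFARELLI L. & PERAL I. (1998) *On $W^{1,p}$ estimates for elliptic equations in divergence form*, Comm. Pure Appl. Math., 51, 1-21

[9] DA PRATO G. & FRANKOWSKA H. (2004) *Invariance of stochastic control systems with deterministic arguments*, J. Differential Equations, 200, 18-52

[10] DOSS H. (1977) *Liens entre équations différentielles stochastiques et ordinaires*, Ann. Inst. H. Poincaré B, 13, 99-125

[11] FRANCHI B., SERAPIONI R. & SERRA CASSANO F. (2003) *On the structure of finite perimeter sets in step 2 Carnot groups*, J. Geom. Anal., 13, 421-466

[12] GLAESER G. (1963) *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier, 13, 203-210

[13] KRENER A.J. (1974) *A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems*, SIAM J. Control, 12, 43-52

[14] NAGEL A., STEIN E.M. & WAINGER S. (1985) *Balls and metrics defined by vector fields I: basic properties*, Acta Math., 155, 103-147

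[15] NAOR A. & YOUNG R. (2022) *Foliated corona decompositions*, Acta Math., 229, 55-200

[16] ROTHSCHILD L.P. & STEIN E.M. (1976) *Hypoelliptic differential operators and nilpotent groups*, Acta Math., 137, 247-320

[17] STRICHARTZ R.S. (1987) *The Campbell-Baker-Hausdorff-Dynkin formula and solutions of differential equations*, J. Funct. Anal., 72, 320-345

[18] STROOCK D.W. & VARADHAN S.R.S. (1972) *On the support of diffusion processes with applications to the strong maximum principle*, Proc. Sixth Berkeley Symposium, Vol. III, 333-359

[19] *Blow-ups and rectifiability of sets of finite perimeter in Carnot groups* (2026), preprint, arXiv:2612.39469
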